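\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathrm E}
\newcommand{\cM}{\mathcal M_{\alpha,\lambda}}
\newcommand{\pto}{\stackrel{\mathrm p}{\longrightarrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Microclustering of Ewens--Pitman random partitions\\ via pair counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of a theorem of Beraha and Favaro: if the strength parameter of the Ewens--Pitman model is proportional to the sample size, then the largest cluster holds a vanishing fraction of the sample. The proof counts the pairs of records that share a cluster and applies Markov's inequality. It takes a few lines and covers all parameter values at once. By a separate computation we recover the linear growth of the cluster counts, and we show that the largest cluster has logarithmic size and non-Gaussian fluctuations of order one. This answers a question of Bercu, Favaro and Laulin.
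\end{abstract}

\section{Introduction}

\subsection{Motivation: the largest cluster in entity resolution}

In entity resolution, $n$ records are grouped according to the entity they describe. An entity usually contributes only a few records, so a prior for the grouping should make every cluster small compared with $n$. \citet{Mil15} formalized this as the microclustering property: the size $N_{(1),n}$ of the largest cluster satisfies $N_{(1),n}/n\to0$ in probability. See also \citet{Bet22}.

With a fixed discount $\alpha\in[0,1)$ and a fixed strength $\theta>0$, the Ewens--Pitman (EP) prior lacks this property. \citet[Theorem 1]{BF25} proved that the choice $\theta=\lambda n$, for any $\lambda>0$, restores it. Their theorem justifies using fast algorithms designed for the EP prior on large entity resolution problems.

\subsection{Background and challenges}

\citet{BF25} give two proofs. The first approximates the moments of $N_{(1),n}/n$ by those of the largest Poisson--Dirichlet weight. It then applies Laplace's method to integral formulas of \citet{PY97}, separately for $\alpha=0$ and $\alpha>0$. The second combines the stick-breaking construction of the Pitman--Yor process, a Beta tail estimate, the Chernoff--Hoeffding inequality and a union bound over clusters. We are not aware of any other proof. Both arguments pass through an infinite sequence of random weights, so one has to control the weights and also the sampling from them, while $\theta$ varies with $n$.

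More is known about the cluster counts when $\theta=\lambda n$. Laws of large numbers and central limit theorems are due to \citet{Con25} and \citet{BCDF26}. For $\alpha=0$, Poisson approximations with growing $\theta$ were studied by \citet{Tsu17}. The largest cluster is analysed for fixed $\theta$ by \citet{BFL26}. In their Section 5 they ask how fast it grows when $\theta=\lambda n$, and whether its fluctuations are Gaussian.

\subsection{Preview of our contributions}

Our proof uses no random weights. A cluster with more than $\varepsilon n$ records contains more than $\varepsilon^2n^2$ ordered pairs. Two distinct records share a cluster with probability $(1-\alpha)/(1+\lambda n)$, so the expected number of pairs within clusters is $O(n)$. Markov's inequality then gives the theorem.

Both ingredients are classical, and our contribution is to observe that they suffice. The probability that two records share a cluster is the expected homozygosity of population genetics \citep{Ewe72,Pit06}; see \citet{DF06} for the homozygosity and the largest weight at large $\theta$. Bounding the largest component by the sum of the squared component sizes is a standard device for random graphs, where the normalized sum is called the susceptibility \citep[see, e.g.,][]{JL08}.

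We add two complements, neither of which is used in the proof of the theorem. Proposition \ref{prop:counts} recovers the known linear growth of the cluster counts, which \citet{BF25} include in their notion of microclustering. Proposition \ref{prop:rate} answers the question of \citet{BFL26}.

\section{The microclustering Ewens--Pitman prior}

\subsection{The Ewens--Pitman prior}\label{sec:ep}

Write $[n]=\{1,\ldots,n\}$ and $(a)_{(u)}=a(a+1)\cdots(a+u-1)$, with $(a)_{(0)}=1$. Fix $\alpha\in[0,1)$ and $\theta>0$. A random partition $\Pi_n$ of $[n]$ has the law $\mathrm{EP}(\alpha,\theta)$ of \citet{Pit95} if, for each partition $\pi$ of $[n]$ with block sizes $n_1,\ldots,n_k$,
\begin{equation}\label{eq:ep}
\Pr[\Pi_n=\pi]=\frac{1}{(\theta)_{(n)}}\prod_{i=1}^{k}(\theta+(i-1)\alpha)\,(1-\alpha)_{(n_i-1)}.
\end{equation}
Multiplying by $n!/(k!\,n_1!\cdots n_k!)$ gives the law of the block sizes listed in uniformly random order, which is Equation (1) of \citet{BF25}.

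We recall two standard properties. First, $\Pi_n$ is \emph{exchangeable}, because \eqref{eq:ep} is unchanged when the elements of $[n]$ are relabelled. Second, for fixed $(\alpha,\theta)$ the laws are \emph{consistent}: the restriction of $\Pi_n$ to $[m]$, $m\le n$, is again $\mathrm{EP}(\alpha,\theta)$. Indeed, placing the element $n+1$ in the $i$-th block of $\pi$, or in a new block, multiplies \eqref{eq:ep} by
\[
\frac{n_i-\alpha}{\theta+n}\qquad\text{or}\qquad\frac{\theta+k\alpha}{\theta+n},
\]
respectively, and these $k+1$ factors sum to one. By induction from $n=1$, this also shows that \eqref{eq:ep} has total mass one.

\subsection{Scaling the EP prior}

\begin{definition}[\citealp{BF25}]
Given $\alpha\in[0,1)$ and $\lambda>0$, the notation $\Pi_n\sim\text{M-EP}(\alpha,\lambda)$ means that $\Pi_n$ is an $\mathrm{EP}(\alpha,\lambda n)$ partition of $[n]$.
\end{definition}

The M-EP laws are not consistent as $n$ varies. For each given $n$, however, we may hold $\theta=\lambda n$ fixed and use Section \ref{sec:ep}. This is all we need to prove Theorem 1 of \citet{BF25}, which we state with an explicit bound.

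\begin{theorem}\label{thm:micro}
Let $\alpha\in[0,1)$ and $\lambda>0$, and let $N_{(1),n}$ be the largest block size of $\Pi_n\sim\text{M-EP}(\alpha,\lambda)$. For all $n\ge1$ and $\varepsilon>0$,
\[
\Pr[N_{(1),n}>\varepsilon n]\le\frac{1}{\varepsilon^2}\left(\frac1n+\frac{1-\alpha}{1+\lambda n}\right).
\]
In particular, $N_{(1),n}/n\pto0$ as $n\to+\infty$.
\end{theorem}

The proof is in Appendix \ref{app:micro}. We turn to the number $K_n$ of blocks and the number $M_{r,n}$ of blocks of size $r$. Put
\[
\cM(r)=\frac{(1-\alpha)_{(r-1)}}{r!}\lambda^{1-\alpha}(1+\lambda)^{\alpha-r},
\qquad
\cM=\frac{\lambda}{\alpha}\left[\left(1+\frac1\lambda\right)^{\alpha}-1\right],
\]
where $\cM$ is read as $\lambda\log(1+1/\lambda)$ if $\alpha=0$. The following result is due to \citet{Con25} for $K_n$, and to \citet[Proposition 1]{BF25} for $M_{r,n}$.

\begin{proposition}\label{prop:counts}
In the setting of Theorem \ref{thm:micro}, as $n\to+\infty$:
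\begin{itemize}
\item[i)] $\E[K_n]=n\cM+O(1)$ and $K_n/n\pto\cM$;
\item[ii)] $\E[M_{r,n}]=n\cM(r)+O(1)$ and $M_{r,n}/n\pto\cM(r)$, for each fixed $r\ge1$.
\end{itemize}
\end{proposition}

Appendix \ref{app:counts} derives both parts from one moment formula. The same formula locates the largest block. For $n\ge2$ and $x\in\mathbb R$, put
\[
\ell_n=\log_{1+\lambda}n,\qquad b_n=\ell_n-(1+\alpha)\log_{1+\lambda}\ell_n,
\]
\[
c=\frac{(1+1/\lambda)^{\alpha}}{\Gamma(1-\alpha)},\qquad G(x)=\exp\{-c(1+\lambda)^{-x}\}.
\]

\begin{proposition}\label{prop:rate}
In the setting of Theorem \ref{thm:micro}:
\begin{itemize}
\item[i)] for all integers $n,r\ge1$,
\[
\Pr[N_{(1),n}\ge r]\le\frac{n}{\lambda r}(1+\lambda)^{2-r};
\]
\item[ii)] as $n\to+\infty$,
\[
\sup_{m\in\mathbb Z}\left|\Pr[N_{(1),n}\le m]-G(m-b_n)\right|\to0;
\]
\item[iii)] $N_{(1),n}-b_n$ is bounded in probability, and no deterministic centering and scaling of $N_{(1),n}$ has a non-degenerate Gaussian limit.
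\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app:rate}. With $r=\lceil\varepsilon n\rceil$, part i) shows that the probability in Theorem \ref{thm:micro} decays exponentially in $n$, as in the second proof of \citet{BF25}.

\section{Discussion}

The EP model enters the proof of Theorem \ref{thm:micro} only through the probability that two given records share a cluster. For any sequence of exchangeable partitions, the largest cluster is sub-linear exactly when this probability tends to zero; see Remark \ref{rem:criterion}. The counting inequality itself is deterministic, so it also applies a posteriori: the posterior mean of $(N_{(1),n}/n)^2$ is at most the average entry of the posterior co-clustering matrix. Finding conditions on the data under which this average vanishes is a separate problem, which we do not address.

\begin{thebibliography}{99}
\bibitem[Tsukuda(2017)]{Tsu17}
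Tsukuda, K. (2017). On Poisson approximations for the Ewens sampling formula when the mutation parameter grows with the sample size. Preprint arXiv:1704.06768.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:micro}}\label{app:micro}

Fix $n$ and set $\theta=\lambda n$. Write $i\sim j$ if $i$ and $j$ lie in the same block of $\Pi_n$. For $i\ne j$, exchangeability and consistency show that $\Pr[i\sim j]$ is the probability that an $\mathrm{EP}(\alpha,\theta)$ partition of $[2]$ has a single block. By \eqref{eq:ep}, this is $(1-\alpha)/(1+\theta)$.

The largest block alone contains $N_{(1),n}^2$ ordered pairs $(i,j)$ with $i\sim j$, counting those with $i=j$. Hence
\begin{equation}\label{eq:pairs}
\E\bigl[N_{(1),n}^2\bigr]\le\sum_{i,j=1}^n\Pr[i\sim j]=n+n(n-1)\frac{1-\alpha}{1+\lambda n}.
\end{equation}
Markov's inequality $\Pr[N_{(1),n}>\varepsilon n]\le\E[N_{(1),n}^2]/(\varepsilon n)^2$ completes the proof. \qed

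\begin{remark}\label{rem:criterion}
Let $\Pi_n$ be any exchangeable partition of $[n]$, $n\ge2$, and put $q_n=\Pr[1\sim2]$. The number of ordered pairs with $i\sim j$ has mean $n+n(n-1)q_n$, and it lies between $N_{(1),n}^2$ and $nN_{(1),n}$. With Jensen's inequality, this gives
\[
q_n\le\E[N_{(1),n}/n]\le(q_n+1/n)^{1/2}.
\]
Since $N_{(1),n}/n\le1$, we have $N_{(1),n}/n\pto0$ if and only if $q_n\to0$. For $\mathrm{EP}(\alpha_n,\theta_n)$ the condition reads $(1-\alpha_n)/(1+\theta_n)\to0$, which covers the scaling $\theta_n=\lambda n^\beta$, $0<\beta<1$, of \citet{ABF26}. The condition also holds for the M-EP prior under any fixed hyperprior on $(\alpha,\lambda)\in[0,1)\times(0,\infty)$, because $q_n=\E[(1-\alpha)/(1+\lambda n)]\to0$ by dominated convergence.
\end{remark}

\subsection{Proof of Proposition \ref{prop:counts}}\label{app:counts}

Set $\theta=\lambda n$. Let $\mu_n(r_1,\ldots,r_d)$ be the expected number of ordered $d$-tuples of distinct blocks with sizes $r_1,\ldots,r_d$, and put $s=r_1+\cdots+r_d$. For $s\le n$,
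\begin{equation}\label{eq:mu}
\mu_n(r_1,\ldots,r_d)=\frac{n!}{(n-s)!}\,\frac{(\theta+d\alpha)_{(n-s)}}{(\theta)_{(n)}}\prod_{i=1}^d\frac{(\theta+(i-1)\alpha)(1-\alpha)_{(r_i-1)}}{r_i!}.
\end{equation}
Such moment formulas are well known \citep{Wat74,YS00,FLP13}. To verify this one, choose the $d$ blocks in $n!/((n-s)!\,r_1!\cdots r_d!)$ ways, and sum \eqref{eq:ep} over the partitions of the other $n-s$ elements. The factors of the other blocks sum to $(\theta+d\alpha)_{(n-s)}$, because $\mathrm{EP}(\alpha,\theta+d\alpha)$ has total mass one.

We draw two estimates from \eqref{eq:mu}. For $d=1$, the inequalities $(1-\alpha)_{(r-1)}\le(r-1)!$ and $(\theta+\alpha)_{(n-r)}\le(\theta+1)_{(n-r)}$ give
\begin{equation}\label{eq:upper}
\mu_n(r)\le\frac nr\prod_{j=1}^{r-1}\frac{n-j}{\theta+n-j}\le\frac nr(1+\lambda)^{1-r},\qquad 1\le r\le n,
\end{equation}
while $\mu_n(r)=0$ for $r>n$. Next, fix $d$ and write
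\[
\frac{n!}{(n-s)!}\,\frac{(\theta+d\alpha)_{(n-s)}}{(\theta)_{(n)}}
=\prod_{j=0}^{n-1}\left(1+\frac{d\alpha}{\theta+j}\right)\prod_{j=0}^{s-1}\frac{n-j}{\theta+d\alpha+n-1-j}.
\]
The logarithm of the first product is $d\alpha\log(1+1/\lambda)+O(1/n)$, by comparison of $\sum_j(\theta+j)^{-1}$ with an integral. For $s\le\sqrt n$, each of the $s$ factors of the second product is $(1+\lambda)^{-1}(1+O(s/n))$. Also, $\theta+(i-1)\alpha=\lambda n(1+O(1/n))$ for $i\le d$. Therefore, uniformly for $s\le\sqrt n$,
\begin{equation}\label{eq:asym}
\mu_n(r_1,\ldots,r_d)=\left(1+O(s^2/n)\right)\prod_{i=1}^dn\cM(r_i),
\end{equation}
with an implied constant depending only on $\alpha$, $\lambda$ and $d$.

For fixed $r$, \eqref{eq:asym} gives $\E[M_{r,n}]=\mu_n(r)=n\cM(r)+O(1)$ and
\[
\mathrm{Var}[M_{r,n}]=\mu_n(r,r)+\mu_n(r)-\mu_n(r)^2=O(n).
\]
As in \citet{BF25}, Chebyshev's inequality now yields ii).

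For i), termwise integration of the binomial series shows that
\[
\sum_{r\ge1}\cM(r)=\lambda^{1-\alpha}(1+\lambda)^\alpha\int_0^{1/(1+\lambda)}(1-t)^{\alpha-1}\,\mathrm dt=\cM.
\]
Thus $\E[K_n]-n\cM=\sum_{r\ge1}(\mu_n(r)-n\cM(r))$. Note that $\cM(r)=O((1+\lambda)^{-r})$. By \eqref{eq:asym}, the terms with $r\le\sqrt n$ contribute $O(\sum_r r^2\cM(r))=O(1)$. By \eqref{eq:upper}, the others contribute $O(n(1+\lambda)^{-\sqrt n})$. This proves the estimate for $\E[K_n]$. Finally, for each integer $R\ge1$, at most $n/R$ blocks have size greater than $R$, so
\[
0\le\frac{K_n}{n}-\sum_{r=1}^R\frac{M_{r,n}}{n}\le\frac1R.
\]
Applying ii) and then letting $R\to+\infty$ gives $K_n/n\pto\cM$. \qed

\subsection{Proof of Proposition \ref{prop:rate}}\label{app:rate}

By a union bound and \eqref{eq:upper},
\[
\Pr[N_{(1),n}\ge r]\le\sum_{u\ge r}\mu_n(u)\le\frac nr\sum_{u\ge r}(1+\lambda)^{1-u}=\frac{n}{\lambda r}(1+\lambda)^{2-r},
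\]
which is i).

For ii), let $n\to+\infty$ along any subsequence, and let $m_n$ be integers such that $m_n-b_n\to x\in\mathbb R$ along it. Put $R_n=\lfloor n^{1/3}\rfloor$ and
\[
W_n=\sum_{m_n<r\le R_n}M_{r,n},\qquad\tau_n=\sum_{m_n<r\le R_n}n\cM(r).
\]
The ratio
\[
\frac{\cM(r+1)}{\cM(r)}=\frac{r-\alpha}{(r+1)(1+\lambda)}
\]
is at most $(1+\lambda)^{-1}$ and tends to this value as $r\to+\infty$. Since $m_n$ and $R_n-m_n$ both diverge, dominated convergence gives $\tau_n/(n\cM(m_n))\to\sum_{j\ge1}(1+\lambda)^{-j}=1/\lambda$. By Stirling's formula, $r^{1+\alpha}(1-\alpha)_{(r-1)}/r!\to1/\Gamma(1-\alpha)$. Using $n=\ell_n^{1+\alpha}(1+\lambda)^{b_n}$, we obtain
\[
\tau_n=(1+o(1))\,c\left(\frac{\ell_n}{m_n}\right)^{1+\alpha}(1+\lambda)^{b_n-m_n}\longrightarrow\tau:=c(1+\lambda)^{-x}.
\]

Now fix $d\ge1$ and sum \eqref{eq:asym} over $r_1,\ldots,r_d\in(m_n,R_n]$. In this range $s^2/n\le d^2n^{-1/3}$, so
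\[
\E[W_n(W_n-1)\cdots(W_n-d+1)]=(1+o(1))\,\tau_n^d\longrightarrow\tau^d.
\]
If the $d$-th factorial moments of non-negative integer random variables converge to $\tau^d$ for every $d\ge1$, then the variables converge in law to the Poisson distribution with mean $\tau$ \citep[Section 6.1]{JLR00}. Hence $\Pr[W_n=0]\to\mathrm e^{-\tau}=G(x)$. By i),
\[
0\le\Pr[W_n=0]-\Pr[N_{(1),n}\le m_n]\le\Pr[N_{(1),n}>R_n]\to0,
\]
and so $\Pr[N_{(1),n}\le m_n]\to G(x)$.

Every bounded sequence $m_n-b_n$ has a convergent subsequence, and $G$ is continuous. Therefore the supremum in ii), restricted to $|m-b_n|\le C$, tends to zero for each $C\ge1$. By monotonicity in $m$, the unrestricted supremum has upper limit at most $\max\{G(1-C),\,1-G(C-1)\}$. Letting $C\to+\infty$ proves ii).

Since $G$ is a distribution function, ii) implies that $N_{(1),n}-b_n$ is bounded in probability. It also gives
\[
\liminf_{n\to+\infty}\Pr\bigl[N_{(1),n}=\lceil b_n\rceil\bigr]\ge\min_{0\le x\le1}\{G(x)-G(x-1)\}>0.
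\]
Thus, after any deterministic centering and scaling, the law of $N_{(1),n}$ has an atom whose mass stays bounded away from zero. Convergence of distribution functions to a continuous distribution function is uniform, and so forces the largest atom to vanish. This excludes a non-degenerate Gaussian limit and proves iii). \qed

\end{document}
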